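# Tight Bounds for Distributed LP-Type Problems without Random Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hinnenthal, Scheideler and Struijs showed that $n$ gossiping nodes can solve an LP-type problem of constant dimension and polynomial size in $O(\log n/\log\log n)$ rounds with polylogarithmic work, provided that the elements start at random nodes. We determine what this proviso is worth. We associate with every placement a number $\sigma$, its skew, which is at most the maximum load and is logarithmic for random placements. For dimension $d$ and work $W$ at least polynomial in $d$ and the logarithm of the input size, we give an algorithm that takes $O(d\log_W n\,(1+\log_W\sigma))$ rounds without knowing $\sigma$. Once $\sigma$ exceeds a fixed power of $W$, we prove a matching lower bound. It holds against arbitrary protocols, both for linear programming and for the smallest enclosing ball. In particular, giving up random placement squares the round complexity of the smallest enclosing disk problem, to $\Theta((\log n/\log\log n)^2)$. With constant work, the complexity is $\Theta(\log^2 n/\log\log n)$.

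## 1 Introduction

### 1.1 LP-type problems

An *LP-type problem* [SW92] consists of a finite set $H$ and a function $f$ from the subsets of $H$ to a totally ordered set. An element $h$ *violates* $G\subseteq H$ if $f(G\cup\{h\})>f(G)$, and $V(G)$ is the set of all violators of $G$. Two axioms must hold for all $F\subseteq G\subseteq H$.

- **Monotonicity:** $f(F)\le f(G)$.
- **Locality:** if $f(F)=f(G)$, then $V(G)\subseteq V(F)$.

A *basis of $G$* is an inclusion-minimal $C\subseteq G$ with $f(C)=f(G)$. It has no violator in $G$. A basis is *optimal* if its value is $f(H)$. The *dimension* $d\ge1$ is the largest size of a basis of any subset of $H$. We write $m=|H|$, call sets of at most $d$ elements *small*, and say that a set violates $C$ if one of its elements does.

The standard examples are linear programs, where $H$ is the set of constraints, and smallest enclosing balls, where $H$ is a point set and $f$ is the radius. In both cases the dimension exceeds that of the ambient space by at most one.

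Clarkson's algorithm [Cla95] maintains a multiplicity $\mu(h)$ for every element. It repeatedly samples according to $\mu$ and increases the multiplicities of the violators of the sample. Its analysis uses two facts that we need as well.

**Lemma 1.** *Let $B\subseteq H$ satisfy $f(B)=f(H)$. If $f(G)<f(H)$, then $B$ violates $G$.*

*Proof.* Otherwise, add the elements of $B$ to $G$ one at a time. By locality the value never changes, so $f(G)=f(G\cup B)\ge f(B)=f(H)$. ∎

**Lemma 2** ([GW01])**.** *Take $\mu(h)$ copies of each $h\in H$, and let $R$ consist of $s<\mu(H)$ of these copies, chosen uniformly without replacement. Then $\mathbb E[\mu(V(R))]\le d\,\mu(H)/(s+1)$.*

### 1.2 Network Model

There are $n$ nodes operating in synchronous rounds. A *push* sends a message to a uniformly random node. A *pull* sends a request to a uniformly random node, whose reply depends on the request and on its state at the start of the round. All targets are independent, and messages arrive before the next round. Local computation is free. The nodes know $n$ and $f$.

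Put $N=n+m$. A *word* has $b$ bits and can hold the name of an element. Unless stated otherwise, $b=\Theta(\log N)$. An operation may carry several words, for example a whole basis. The *work* of a node in a round is the number of words carried by the operations it initiates, including replies. Every operation counts at least once.

A *placement* is a partition of $H$ into sets $H_v$, where node $v$ initially knows $H_v$. Its *load* is $\max_v|H_v|$. Every node has to learn $f(H)$. We assume that $n$ is sufficiently large. "W.h.p." means with probability at least $1-n^{-a}$ for any fixed $a$, on which the constants may depend.

### 1.3 Related Work

Hinnenthal, Scheideler and Struijs [HSS19] gave gossip algorithms for LP-type problems. For polynomial $m$, they obtain $O(d\log n)$ rounds with work $O(d\log n)$, and $O(d\log n/\log\log n)$ rounds with work $O(d\log^{1+\epsilon}n)$. This improves on the $O(d\log^2n)$ rounds of a direct implementation of Clarkson's algorithm. Their results assume a uniformly random placement, which they point out can be produced by pushing every element once. With load $\ell$ and work $W$, however, this shuffle takes $\ell/W$ rounds, which is polynomial in $n$ for polynomial load.

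Notarstefano and Bullo [NB11] studied LP-type problems in general networks. Vempala, Wang and Woodruff [VWW20] used random placement to reduce the communication of linear programming in the blackboard model.

Multipliers larger than two were used to accelerate Clarkson's algorithm by Alon and Megiddo [AM94] and, together with $\varepsilon$-nets, by Assadi, Karpov and Zhang [AKZ19]. Running the latter scheme with one network-wide aggregation per iteration gives $O(d\log_Wn\log_Wm)$ gossip rounds for every placement. Following a restricted-model bound of Chan and Chen [CC07], the paper [AKZ19] also proves a two-party tradeoff between rounds and communication for planar linear programming. Our planar gadget uses their idea of recursively nested convex curves.

The closest analogue of our results is the $\Theta(D\log_Dn)$ bound of Kuhn, Locher and Wattenhofer [KLW07] for selection in networks of diameter $D$. They, and Nanongkai, Das Sarma and Pandurangan [NDP11], multiply a two-party round bound by a distance in the network, as we do. We also borrow token splitting from gossip quantile computation [HMS18] and the push-then-pull schedule from rumor spreading [KSSV00]. Weighting whole nodes is familiar from collaborative learning [CZZ18].

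To our knowledge, the effect of the placement on the round complexity of LP-type problems in the gossip model has not been studied.

### 1.4 Our Results

We ask whether random placement is only a convenience, and how the complexity depends on the placement if it is not. The following parameter gives the answer.

**Definition.** The *skew* of a placement is the least $\sigma\ge1$ with this property: every small set that has no violator at some node has at most $\sigma$ violators at each node.

The skew is at most the load. A random placement has skew $O(d\log N)$ w.h.p. More generally, if $H$ is cut arbitrarily into blocks of size at most $\kappa$ and the blocks go to random nodes, the skew is $O(\kappa d\log N)$ w.h.p. (Lemma 6). In Section 2 we prove the following.

**Theorem 3.** *There is a constant $c$ such that, for $(cd\ln N)^{14}\le W\le n$ and every placement of skew $\sigma$, the Two-Speed Clarkson Algorithm gives every node an optimal basis in*
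$$O\big(d\,\log_Wn\,(1+\log_W\sigma)\big)$$
*rounds with work $W$, w.h.p. The nodes need not know $d$, $m$ or $\sigma$.*

Thus the factor $\log_Wm$ can be replaced by $1+\log_W\sigma$. We have not optimized the exponent 14, and on random placements the algorithms of [HSS19] use less work. Section 3 treats the classical setting of one short message per round.

**Theorem 4.** *For constant $d$, polynomial $m$ and every placement, the Constant-Work Clarkson Algorithm gives every node an optimal basis in $O(\log^2n/\log\log n)$ rounds w.h.p. Each node initiates at most one operation of $O(\log n)$ bits per round.*

Section 4 contains the lower bound, which places no restriction on the content of messages.

**Theorem 5.** *Let $d\ge2$, $1\le W\le n^{1/4}$, $b\ge\log(2\ell)$ and $Q=Wbd\lceil\log n\rceil$. Assume $\ell\ge Q^{50}$ and $d\log\ell\le n^{1/4}$. Consider a protocol with work $W$ that, for every placement of load at most $\ell$, computes the optimal value of a linear program in at most $d$ variables with probability at least $0.9$. It needs*
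$$\Omega\Big(d\cdot\frac{\log n}{\log(W+1)}\cdot\frac{\log\ell}{\log Q}\Big)$$
*rounds. The same holds for the radius of the smallest enclosing ball in $\mathbb R^d$. Both bounds hold even if the nodes have identifiers and shared randomness, and all elements come from a known list of length at most $2\ell$.*

In the range of Theorem 3 we have $Q\le W^2$. So if also $W\le n^{1/4}$ and $W^{100}\le\sigma\le m/2$, then the worst-case complexity for at most $m$ elements and skew at most $\sigma$ is
$$\Theta(d\,\log_Wn\,\log_W\sigma).$$

For example, consider the smallest enclosing disk of $n^2$ points. "Polylogarithmic" below means a sufficiently large power of $\log n$.

| Placement | Work | Rounds | Source |
|---|---|---|---|
| random | polylogarithmic | $\Theta(\log n/\log\log n)$ | [HSS19] and the broadcast bound |
| worst case | polylogarithmic | $\Theta((\log n/\log\log n)^2)$ | Theorems 3 and 5 |
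| worst case | constant | $\Theta(\log^2n/\log\log n)$ | Theorems 4 and 5 |

The worst case already occurs when the points are sorted by one coordinate and dealt out in $n$ equal runs (Section 4.4).

## 2 Two-Speed Clarkson Algorithm

Let $g=\lfloor W^{1/14}\rfloor$ and $\lambda=\lceil\log_gn\rceil$. By the choice of $c$, we may assume that $g$ exceeds $d\ln N$ by any desired constant factor. In particular $\lambda\le g$. Also $g^2\le n$.

The High-Load algorithm of [HSS19] exchanges local bases and replicates all their violators. With large skew, a node can have far too many violators for that. We therefore let each node publish only a weighted sample of its elements, called its *packet*, and we use two kinds of multiplicity.

The number of copies of a packet can grow in every step, because its holders replicate it on the spot. The private weights $\mu(h)$ from which the packet is drawn change only once per *epoch* of $\Theta(\lambda)$ rounds, because a new packet has to be spread from its source. A node $v$ also keeps a *level* $a_v$, such that $g^{a_v}$ is a lower bound on the number of copies of its packet. The next packet starts with that many copies, so progress of the first kind carries over to the next epoch.

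**Algorithm 1** (for node $v$). Initially $a_v=0$ and $\mu(h)=0$ for all $h\in H_v$. Repeat the following epoch. Tokens are pushed individually, and the sender does not keep them.

1. **Draw.** Let $P_v$ consist of $g^6$ independent samples from $H_v$, drawn proportionally to $\mu$. If $\mu(H_v)=0$, let $P_v=\emptyset$. Discard all tokens and create the token $(P_v,a_v)$.
2. **Spread.** For $8\lambda$ rounds, replace each token $(P,a)$ with $a>0$ by $g$ tokens $(P,a-1)$, and push all tokens.
3. **Grow.** Perform $\lambda$ *steps*, each as follows.
   - (a) Push all tokens. Compute a basis $C_v$ of the union of $H_v$ and the packets received.
   - (b) Pull the bases of $g^2$ nodes.
   - (c) Replace each token whose packet violates a pulled basis by $g$ copies of that token.
   - (d) If $P_v$ violates at least $g$ of the $g^2$ pulled bases, increase $a_v$ by one.
   - (e) For each pulled basis $C$ that $P_v$ does not violate, mark all of $V(C)\cap H_v$.
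4. **Reweight.** Set $\mu(h):=\max\{1,g\mu(h)\}$ for every marked $h$, and clear the marks.
5. **Test.** Agree on the best basis computed so far. If it has no violator, output it and stop (Section 2.3).

### 2.1 Random choices

We use the Chernoff bounds $\Pr[X\ge t]\le2^{-t}$ for $t\ge6\,\mathbb EX$ and $\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}$. There are at most $N^d$ small sets.

**Lemma 6.** *Let $M$ items, each a subset of $H$, be sent independently to random nodes, and let $\gamma\ge1$. With probability at least $1-2nN^d2^{-\gamma}$, both of the following hold.*

*(i) No node receives more than $6\max\{\gamma,M/n\}$ items.*

*(ii) Every small set that is violated by no item at some node is violated by at most $6\gamma$ items at each node.*

*Proof.* Part (i) is the first Chernoff bound. For (ii), fix a small set and a node. If more than $\gamma n$ items violate the set, the node receives none of them with probability at most $e^{-\gamma}$. Otherwise, it receives more than $6\gamma$ of them with probability at most $2^{-6\gamma}$. Take a union bound. ∎

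Taking the items to be blocks and $\gamma=\Theta(d\log N)$ gives the skew bounds of Section 1.4.

In a given step, let $p(X)$ be the fraction of nodes $u$ for which the set $X$ violates $C_u$.

**Lemma 7.** *W.h.p., the following hold throughout the first $g$ epochs.*

*(E1) Every round of token pushes satisfies (i) and (ii) with $\gamma=g$.*

*(E2) If $P_v$ does not violate a small set $C$, then $\mu(V(C)\cap H_v)\le g^{-5}\mu(H_v)$, where $\mu$ denotes the weights from which $P_v$ was drawn.*

*(E3) In every step, for every node and every $X$ that is a packet or a singleton, the number of that node's pulled bases violated by $X$ is at least $g$ if $p(X)\ge1/d$, at least one if $p(X)\ge1/(6g)$, and less than $g$ if $p(X)<1/(6g)$.*

*Proof.* Condition on the history before each random choice. Lemma 6 covers (E1). For (E2), a packet misses a fixed set of relative weight more than $g^{-5}$ with probability at most $e^{-g}$.

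The count in (E3) is binomial with mean $g^2p(X)$. Since $g^2/d\ge8g$, the three assertions fail with probability at most $e^{-g}$, $e^{-g/6}$ and $2^{-g}$, respectively.

There are $O(g^2)$ rounds, so the total failure probability is $O(g^2N^{d+2}e^{-g/6})\le e^{-g/12}$. ∎

From now on we assume (E1)–(E3) and consider only the first $g$ epochs.

### 2.2 Work and progress

**Lemma 8.** *There are never more than $7ng^6$ tokens, all levels are at most $8\lambda$, and the work in lines 1–4 is at most $W$.*

*Proof.* We show by induction that two statements hold after every execution of Spread and after every step.

- At least $g^{a_v}$ tokens descend from the token created by $v$ in this epoch.
- There are at most $n(1+6tg^4)$ tokens, where $t$ is the number of steps so far in all epochs.

Since $t\le g\lambda\le g^2$, these statements imply $g^{a_v}\le7ng^6\le g^{\lambda+7}$, and so $a_v\le8\lambda$.

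Spread therefore runs long enough to produce exactly $g^{a_v}$ tokens for each $v$. Their total is $n$ in the first epoch. In a later epoch, the first statement shows that it is at most the number of tokens at the end of the previous epoch.

Now consider a step. No packet received by a node $u$ violates $C_u$. By (E1), each node holds at most $6g$ tokens violating $C_u$. A node pulls $g^2$ bases, so it creates at most $6g^4$ new tokens. This preserves the second statement.

If $a_v$ increases, then $p(P_v)\ge1/(6g)$ by (E3). Again by (E3), every node then pulls a basis violated by $P_v$. All tokens of $v$ are thus multiplied by $g$, which preserves the first statement.

Finally, by (E1) a node receives at most $42g^6$ tokens in a round. It therefore pushes at most $42g^7$ tokens in a round, each of at most $g^6+1$ words. This is at most $g^{14}\le W$ words, and the pulls cost less. ∎

**Lemma 9.** *Every node satisfies $\mu(H_v)\le g^5\sigma$ at all times.*

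*Proof.* A node $v$ pulls at most $\lambda g^2\le g^3$ bases in an epoch. A basis $C_u$ has no violator in $H_u$, so it causes at most $\sigma$ marks at $v$. By (E2), the elements it marks have total weight at most $g^{-5}\mu(H_v)$. Hence Reweight increases $\mu(H_v)$ by at most
$$g^3\big(g\cdot g^{-5}\mu(H_v)+\sigma\big)=\mu(H_v)/g+g^3\sigma .$$
After at most $g$ epochs, $\mu(H_v)\le g(1+1/g)^gg^3\sigma\le g^5\sigma$. ∎

**Lemma 10.** *Some node computes an optimal basis within the first $E=\lfloor d(14+\log_g\sigma)\rfloor+1$ epochs.*

*Proof.* Since $\sigma\le N$, we have $E\le g$. Suppose that no basis computed in these epochs is optimal, and fix an optimal basis $B$.

Consider any step. By Lemma 1, $B$ violates every $C_u$, so some $h\in B$ has $p(\{h\})\ge1/d$. Let $v$ be the node with $h\in H_v$. By (E3), $h$ violates at least $g$ of the bases pulled by $v$. If $P_v$ violates all of these bases, then $a_v$ increases. Otherwise $h$ is marked.

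At most $d$ nodes own elements of $B$. By Lemma 8, their levels increase at most $8d\lambda$ times in total. An epoch has $\lambda$ steps, so at most $8d$ epochs mark no element of $B$.

Some $h\in B$ is therefore marked in at least $E/d-8$ epochs, and ends with
$$\mu(h)\ge g^{E/d-9}>g^5\sigma .$$
This contradicts Lemma 9. ∎

### 2.3 Termination

**Lemma 11.** *Suppose that, for $\lambda$ rounds, every node pulls the values of $g^2$ nodes and keeps the largest value it has seen. Then all nodes learn the maximum, except with probability at most $\lambda ne^{-g}$.*

*Proof.* Suppose $k$ nodes hold the maximum. After the next round, each node holds it with probability at least $1-e^{-g^2k/n}$, independently of the others. If $k\ge n/g$, then all nodes hold it, except with probability $ne^{-g}$.

Otherwise, the expected number of holders is at least $\min\{g^2k,n\}/2\ge g^2/2$. Except with probability $e^{-g^2/16}\le e^{-g}$, their number is then at least $\min\{g^2k,n\}/4\ge\min\{gk,n/g\}$. So $\lambda-1$ rounds suffice to reach $k\ge n/g$. ∎

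The Test follows the idea of the termination check in [HSS19] and applies Lemma 11 twice. First, the nodes agree on the basis of largest value computed so far, breaking ties lexicographically. Then they take the maximum of the bits that indicate a local violator. By Lemma 1 with $B=H$, they stop exactly when that basis is optimal. W.h.p. all tests in the first $g$ epochs succeed, and their work is $O(g^3)$.

An epoch takes $O(\lambda)=O(\log_Wn)$ rounds, so Lemmas 8 and 10 prove Theorem 3.

## 3 Constant-Work Clarkson Algorithm

With constant work, a broadcast takes $\Theta(\log n)$ rounds. We show that the nodes can agree on a whole sample in this time, which permits a multiplier of $(\log n)^{\Omega(1)}$. In this section, $s=\lfloor(\log n)^{1/5}\rfloor$ and $g=\lfloor\sqrt s\rfloor$. A *ticket* is an element together with a key of $O(\log n)$ bits.

**Algorithm 2.** Initially $\mu(h)=n$ for all $h$. Repeat the following $I=\lceil c\log n/\log g\rceil$ times, where $c$ is a large constant.

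1. For each $h\in H_v$, node $v$ creates $\mu(h)$ tickets with independent uniform keys.
2. The nodes run the procedure of Lemma 12. Let $R_v$ be the set of elements in the resulting list of $v$.
3. Node $v$ multiplies $\mu(h)$ by $g$ for all $h\in V(R_v)\cap H_v$.

Finally, each node outputs a basis of the set $R_v$ of largest value that it has obtained.

**Lemma 12.** *Suppose the nodes hold at least $s$ tickets with distinct keys. With one operation per node and round, they can all learn the $s$ smallest tickets in $O(\log n)$ rounds, with probability $1-O(1/s)$.*

*Proof.* Call the $s$ smallest tickets *winners*. The procedure has four stages.

1. Each node pushes its $s$ smallest tickets, one per round. Its *current ticket* is the smallest one it receives, if any.
2. For $t=\lfloor\log(n/s^3)\rfloor$ rounds, each node pushes a copy of its current ticket and keeps the smallest among that ticket and those received.
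3. Each node pulls $s^5$ current tickets and keeps the $s$ smallest distinct ones in a sorted list.
4. In each of $O(\log\log n)$ passes, every node makes $s$ pulls. The $i$-th pull asks for the $i$-th list entry. The node merges the replies into its list and keeps the $s$ smallest.

This takes $O(\log n)$ rounds.

Fix a winner, and let $X_j\le2^j$ be the number of nodes whose current ticket it is after $j$ rounds of stage 2. Then $\mathbb EX_0\ge1-s/n$. At the start of round $j+1$, at most $s2^j$ nodes hold winners. A holder loses its ticket only if it receives a winner, which has probability at most $s2^j/n$. Its push creates a new holder unless the target holds a winner or receives another push of a winner, which has probability at most $2s2^j/n$. Hence
$$\mathbb EX_{j+1}\ge(2-3s2^j/n)\,\mathbb EX_j,\qquad\text{and so}\qquad \mathbb EX_t\ge2^t(1-3/s^2).$$
Apply Markov's inequality to $2^t-X_t$ and take a union bound over the winners. With probability at least $1-6/s$, every winner has at least $2^{t-1}\ge n/(4s^3)$ holders. Assume this.

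Call a list *complete* if it consists of all winners. Complete lists never change. Let $y_j$ be $s$ times the fraction of incomplete lists after $j$ passes. Stage 3 gives $\mathbb Ey_0\le s^2e^{-s^2/4}$, so $y_0\le s^{-2}$ with probability $1-O(1/s)$.

A list becomes complete if all $s$ pulls of a pass reach complete lists. Thus $\mathbb E[y_{j+1}\mid y_j]\le y_j^2$. Put $\eta_j=s^{-2(3/2)^j}$. If $y_j\le\eta_j$, Markov's inequality gives $y_{j+1}\le\eta_{j+1}$, except with probability $\sqrt{\eta_j}$. These probabilities sum to $O(1/s)$. After $O(\log\log n)$ passes we have $\eta_j<1/n$, and all lists are complete. ∎

*Proof of Theorem 4.* There are never more than $nmg^I=n^{O(1)}$ tickets, so keys of $O(\log n)$ bits are distinct with probability at least $1-1/s$. Call an iteration *good* if the keys are distinct and Lemma 12 succeeds. Given any history, an iteration is good with probability $1-O(1/s)$. At least $I/2$ iterations are therefore good, except with probability
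$$2^I\,O(1/s)^{I/2}\le g^{-I/2}\le n^{-c/2}.$$

Given distinct keys, the winners are a uniform sample of $s$ tickets. An iteration that is not good multiplies $\mu(H)$ by at most $g$. By Lemma 2, each iteration thus multiplies $\mathbb E\mu(H)$ by at most $1+gd/s+O(g/s)\le2$. By Markov's inequality, with probability at least $1-n^{-c/(4d)}$ the final total is
$$\mu(H)\le nm\,2^I\,n^{c/(4d)},\qquad\text{where }2^I=n^{o(1)}.$$

Suppose that no good iteration produces a sample of value $f(H)$. By Lemma 1, some element of an optimal basis then reaches multiplicity at least $g^{I/(2d)}\ge n^{c/(2d)}$. For large $c$ this contradicts the bound on $\mu(H)$. So w.h.p. there is an iteration in which all nodes obtain a set of value $f(H)$. The number of rounds is $O(I\log n)=O(\log^2n/\log\log n)$. ∎

## 4 Lower Bound

We construct instances in which two nodes must exchange $\Omega(d\log\ell/\log Q)$ successive messages. In the gossip model, each such exchange takes about as long as a broadcast.

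In *pointer chasing* [NW93], Alice holds $\varphi:[K]\to[K]$ and Bob holds $\psi:[K]\to[K]$. Set $z_0=1$, $z_i=\varphi(z_{i-1})$ for odd $i$, and $z_i=\psi(z_{i-1})$ for even $i$. We use the following consequence of the known bounds.

**Theorem 13** ([Yeh20, MYZ24])**.** *Let $K$ be sufficiently large and $k\le K^{1/4}$. Every public-coin protocol with at most $k-2$ messages that computes the parity of $z_k$ with probability at least $2/3$ on every input communicates $\Omega(K/k)$ bits in the worst case.*

### 4.1 Many pointers in the plane

**Lemma 14.** *Let $K\ge2$ and $r\ge1$. One can assign to each string $w\in[K]^r$ a point $(x_w,y_w)$ and two lines $L_w^+$, $L_w^-$ through it, with slopes in $[1,2]$ and $[-2,-1]$ respectively, so that the following holds. If $w$ and $z$ first differ at position $i$, then $x_w\ne x_z$, $y_w\ne y_z$, and*
$$L_w^+(x_z)<y_z\ \text{ if $i$ is even},\qquad L_w^-(x_z)<y_z\ \text{ if $i$ is odd}.$$

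*Proof.* Let $\delta=1/(40K^2)$ and $\rho_i=\delta^{i(i+1)/2}$, so that $\rho_{i+1}=\delta^{i+1}\rho_i$. Start with the point $(0,0)$ and the slopes $1$ and $-2$, and read $w$ from left to right. At position $i$, let $\theta$ be the positive slope if $i$ is even and the negative slope if $i$ is odd. With $p=w_i$, update
$$x\leftarrow x+p\rho_i,\qquad y\leftarrow y+(\theta+\delta^ip)\,p\rho_i,\qquad\theta\leftarrow\theta+2\delta^ip .$$
The final values define the point and the lines.

Each slope increases by at most $4K\delta<1$ in total, so it stays in its interval. The factor $\theta+\delta^ip$ lies between the old and the new slope. Hence all positions after $i$ together change $x$ by at most $2K\rho_{i+1}$, change $y$ by at most $4K\rho_{i+1}$, and change each slope by at most $4K\delta^{i+1}$.

Let $w$ and $z$ first differ at $i$, with $w_i=p$ and $z_i=q$. Let $(x',y',\theta')$ and $(x'',y'',\theta'')$ be their respective values just after position $i$. Then
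$$x''-x'=(q-p)\rho_i,\qquad y''-y'=\tfrac12(\theta'+\theta'')(q-p)\rho_i .$$
Both differences have absolute value at least $\rho_i>8K\rho_{i+1}$, so the final coordinates are distinct. Moreover,
$$y''-y'-\theta'(x''-x')=\delta^i\rho_i(q-p)^2\ge\delta^i\rho_i .$$
Replacing all values on the left by their final values gives $y_z-L_w^+(x_z)$ for even $i$, and $y_z-L_w^-(x_z)$ for odd $i$. This replacement changes the expression by at most
$$8K\rho_{i+1}+2\cdot4K\rho_{i+1}+4K\delta^{i+1}\cdot K\rho_i\le20K^2\rho_{i+1}=\tfrac12\delta^i\rho_i ,$$
so it remains positive. ∎

From now on $r$ is even. For a start value $p\in[K]$, use the convention $w_0=p$ and define
$$\mathcal A_p=\{L_w^+: w_i=\varphi(w_{i-1})\text{ for all odd }i\},\qquad \mathcal B_p=\{L_w^-: w_i=\psi(w_{i-1})\text{ for all even }i\}.$$
Alice knows $\mathcal A_p$ and Bob knows $\mathcal B_p$. Each set has at most $K^{r/2}$ lines. Let $F_p$ be the pointwise maximum of all these lines, and let $z\in[K]^r$ be the string obtained by following $r$ pointers from $p$.

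Both lines of $z$ are present. Every other string contributing to $\mathcal A_p$ first differs from $z$ at an even position, and every other string contributing to $\mathcal B_p$ first differs from $z$ at an odd position. Lemma 14 therefore gives
$$F_p(x_z)=y_z,\qquad F_p(x)\ge y_z+|x-x_z|\quad\text{for all }x.\tag{1}$$

### 4.2 Linear programs

Let $k=tr$. We chain $t$ copies of the gadget, using tangents to a parabola to select the start value of the next copy.

**Lemma 15.** *Without communication, Alice and Bob can construct at most $t(K^{3r/2}+K^r)$ constraints each, in $3t-1$ variables, with the following properties. The constraints come from a fixed list of length at most $t(2K^{2r}+K^r)$. Under a fixed linear objective, the resulting program has a unique optimum. This optimum depends only on $(z_1,\dots,z_k)$, and its value determines $(z_1,\dots,z_k)$.*

*Proof.* The variables are $X_1,Y_1,U_1,X_2,Y_2,U_2,\dots,X_t,Y_t$. The constraints are $Y_1\ge L(X_1)$ for $L\in\mathcal A_1\cup\mathcal B_1$ and, for all $j<t$ and $w\in[K]^r$,
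$$U_j\ge2x_wX_j-x_w^2,\tag{2}$$
$$Y_{j+1}\ge L(X_{j+1})-M\,(U_j-2x_wX_j+x_w^2)\qquad(L\in\mathcal A_{w_r}\cup\mathcal B_{w_r}).\tag{3}$$
A constraint involving a line belongs to the player who knows that line, and Alice takes (2). The counts follow. Choose $M$ so large that
$$L(x_z)-M(x_w-x_{w'})^2\le y_z$$
for all lines $L$ of Lemma 14, all strings $z$, and all strings $w\ne w'$.

First minimize $(Y_1,U_1,Y_2,\dots,Y_t)$ lexicographically. Each constraint is a lower bound on the last variable it contains. So every feasible assignment to an initial segment of the variables extends to a feasible point, and we may optimize stage by stage.

Cut $(z_1,\dots,z_k)$ into strings $z^1,\dots,z^t$ of length $r$. By (1), the first stage forces $(X_1,Y_1)=(x_{z^1},y_{z^1})$. Suppose that $X_j=x_{z^j}$. The least $U_j$ allowed by (2) is $X_j^2$, and the bracket in (3) becomes $(x_{z^j}-x_w)^2$.

The constraints (3) with $w=z^j$ now say that $Y_{j+1}\ge F_{z_{jr}}(X_{j+1})$. By the choice of $M$, those with $w\ne z^j$ hold at $(x_{z^{j+1}},y_{z^{j+1}})$. Since $r$ is even, (1) shows that this point is the unique optimum of the next stage. Thus the lexicographic optimum is unique and depends only on the path. Different paths give different objective vectors, because the $y_w$ are distinct.

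Now use the objective $Y_1+\eta U_1+\eta^2Y_2+\cdots$. The cone of feasible directions at the lexicographic optimum is finitely generated. By uniqueness, each nonzero generator has a lexicographically positive objective vector. So for small $\eta>0$ the new objective is positive on every generator, and the same point is its unique optimum. For small $\eta$, different paths also give different values. There are finitely many inputs $(\varphi,\psi)$, so one $\eta$ works for all of them. ∎

### 4.3 Smallest enclosing balls

The next lemma uses an inversion about the origin.

**Lemma 16.** *Let $\mathcal F$ be a finite set of affine functions on $\mathbb R^D$. There are points $p_a\in\mathbb R^{D+1}$, $a\in\mathcal F$, with the following property. Among the subsets $\mathcal G\subseteq\mathcal F$ for which $\max_{a\in\mathcal G}a$ has a unique minimizer, the radius of the smallest ball enclosing $\{0\}\cup\{p_a:a\in\mathcal G\}$ determines the minimum value.*

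*Proof.* For $a(u)=\gamma_a\cdot u+h_a$, put
$$q_a=(-\varepsilon\gamma_a,\ 1-\varepsilon^3h_a),\qquad p_a=2q_a/\|q_a\|^2 .$$
Here $\varepsilon>0$ is small enough for all of the finitely many sets $\mathcal G$. A ball with center $o$ and the origin on its boundary contains $p_a$ if and only if $o\cdot q_a\ge1$. Equality holds exactly when $p_a$ is on the boundary.

Let $u^*$ be the minimizer for $\mathcal G$, let $\nu$ be the minimum value, and set $o=(\varepsilon^2u^*,1)/(1-\varepsilon^3\nu)$. For $a\in\mathcal G$,
$$o\cdot q_a=\frac{1-\varepsilon^3a(u^*)}{1-\varepsilon^3\nu}\ge1 ,$$
with equality for the *tight* functions, those with $a(u^*)=\nu$.

Since $u^*$ is unique, the origin is interior to the convex hull of the tight gradients $\gamma_a$. For small $\varepsilon$, the point $\varepsilon u^*$ therefore lies in the convex hull of the corresponding vectors $-\gamma_a/(1-\varepsilon^3h_a)$. It follows that $o$ is a nonnegative combination of the tight $q_a$, and hence of the tight $p_a$.

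As $\varepsilon\to0$, the last coordinate of $o$ tends to 1 and that of each $p_a$ tends to 2. So the coefficients of the $p_a$ sum to less than one. Thus $o$ lies in the convex hull of the input points on the boundary, including the origin, and the ball is the smallest enclosing ball.

Its squared radius is $\|o\|^2=1+2\varepsilon^3\nu+O(\varepsilon^4)$. For small $\varepsilon$, different values of $\nu$ give different radii. ∎

For $t=1$, apply Lemma 16 directly to $F_1$. This gives an instance in $\mathbb R^2$.

For $t>1$, write the program of Lemma 15 as $\min\{e\cdot u: \alpha_i\cdot u\ge\beta_i\text{ for all }i\}$, with value $\nu$. Let $\Delta(u)=\max\{0,\max_i(\beta_i-\alpha_i\cdot u)\}$. If $\Lambda$ is the sum of the entries of an optimal dual solution, then $e\cdot u\ge\nu-\Lambda\Delta(u)$ for all $u$. Choose one $M'$ that exceeds $\Lambda$ for every input. Then $e\cdot u+M'\Delta(u)$ has the same unique minimizer and the same value as the program. It is the maximum of $e\cdot u$ and one affine function per constraint, so Lemma 16 gives an instance in $\mathbb R^{3t}$.

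In both cases the radius determines $z_k$. Each player converts their own constraints, and Alice adds at most two fixed points.

### 4.4 From gossip to two parties

Let $\tau=\lfloor\log n/(2\log(2W+1))\rfloor$. For $W\le n^{1/4}$ we have $\tau\ge1$ and $\tau=\Omega(\log n/\log(W+1))$.

**Lemma 17.** *Suppose that Alice knows the input of node $v_A$, Bob knows the input of node $v_B\ne v_A$, and all other inputs are fixed. Consider a gossip protocol with work $W$ that runs for $J\tau$ rounds, where $J\le n^{1/4}$. There is a public-coin protocol with $2J$ messages and $O(J\tau W^2b)$ bits in which Alice obtains the output of $v_A$, except with probability at most $0.1$.*

*Proof.* Use the public coins to fix all coins of the nodes, and to draw $W$ targets for each node in each round. The $i$-th operation of a node goes to its $i$-th target. The *contact graph* of a round joins every node to all its targets, whether or not they are used. It does not depend on the inputs. The state of a node after a round is determined by the previous states of that node and its neighbors.

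Divide time into $J$ windows of $\tau$ rounds. At the start of a window, call only $v_B$ *reached*. In each round, the neighbors of reached nodes become reached. Every node has expected degree at most $2W$, and the rounds are independent. So the expected number of reached nodes at the end of the window is at most $(2W+1)^\tau\le\sqrt n$. By symmetry, $v_A$ is reached with probability at most $\sqrt n/(n-1)$. The same holds with $v_A$ and $v_B$ exchanged. With probability $1-o(1)$, neither node therefore reaches the other in any window.

By Markov's inequality, with probability at least $0.95$ the two nodes have at most $80J\tau W$ contacts in total. The players check both events from the public coins, and give up if one of them fails.

They maintain the following invariant at the start of each window. Alice knows the state of $v_A$, Bob knows the state of $v_B$, and both know all other states.

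Within a window, Alice can compute round by round the state of every node not yet reached from $v_B$. Since $v_A$ is never reached, none of its neighbors in a round was reached before that round. She therefore knows everything that $v_A$ sends in the window, including its replies. She reports this to Bob, using $O(Wb)$ bits per contact. Bob does the same for $v_B$. With the two reports, both players can replay the window for all other nodes, which restores the invariant. ∎

*Proof of Theorem 5.* Put $K=Q^4$ and $t=\max\{1,\lfloor d/3\rfloor\}$, so that $d/5\le t\le d/2$. Let $r$ be the largest even integer with $dK^{2r}\le\ell$. Since $\ell\ge Q^{50}$, we have $r\ge6$ and $r=\Omega(\log\ell/\log Q)$. Put $k=tr$. Then $6\le k\le d\log\ell\le\min\{Q,n^{1/4}\}$.

The linear program of Section 4.2 has at most $d$ variables, and the point set of Section 4.3 embeds in $\mathbb R^d$. In both instances, each player has at most $dK^{2r}\le\ell$ elements, taken from a fixed list of length at most $2\ell$. Place them at $v_A$ and $v_B$.

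Suppose that a protocol succeeds within $J\tau$ rounds, where $J=\lfloor k/4\rfloor$. By Lemma 17, Alice learns the optimal value, and hence $z_k$, with probability at least $0.8$. She announces its parity. The players use $2J+1\le k-2$ messages and
$$O(k\log n\cdot W^2b)=O(db^2W^2\log n)=O(Q^2)$$
bits. Theorem 13 requires $\Omega(K/k)=\Omega(Q^3)$ bits. Since $Q\ge\log n$, this is a contradiction for large $n$. So more than $J\tau=\Omega(dr\tau)$ rounds are needed. ∎

**Balanced and sorted inputs.** Lemma 17 allows fixed inputs at the other nodes, so the bound does not depend on unequal loads. In the planar instance, the points obtained from Alice's lines have negative first coordinate, and those obtained from Bob's lines have positive first coordinate. All points near $(0,1)$ lie inside every optimal disk. Give the origin to a third node, and pad every node to exactly $\ell$ points using points near $(0,1)$. The padding can be chosen so that $v_A$ holds the leftmost run of the sorted input, $v_B$ holds the rightmost run, and the other nodes hold fixed runs in between. The bound persists, with $b=\Theta(\log(n\ell))$.

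**Random blocks.** The hard instance consists of two blocks, which land at distinct nodes with probability $1-1/n$ when placed at random. So the bound also holds for randomly placed blocks of size at most $\ell$. It then matches Theorem 3 by Lemma 6.

## 5 Conclusion

Random placement saves a factor of order $\log_W\ell$ over the worst placement of load $\ell$, and the skew governs the range in between.

Our bounds do not cover every parameter. For skew below $W^{100}$ we have not shown that the factor $d$ is necessary, and for constant work our upper bound does not adapt to the skew. The hard instances have short element names, but their coordinates use more than logarithmic precision.

Lemma 17 also relies on the nodes being unable to choose their partners. It remains open whether direct addressing can replace the shuffle, that is, whether it allows $O(d\log_WN)$ rounds for every placement.
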